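# A Short Proof of the Li–El Gamal Error Exponent Bound for Feedback Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and El Gamal showed that their maximal information gain scheme achieves the capacity of every finite-alphabet memoryless channel without redundant input symbols, and they gave a lower bound on its error exponent. Their proof estimates a moment generating function separately in three phases of transmission. This paper gives a shorter proof of the same theorem, for every input distribution with positive mutual information and with zero transition probabilities allowed. The proof rests on one estimate, valid for every value $s\in(0,1)$ of the pseudo posterior probability of the transmitted message. The next increment of its logarithm has magnitude at most $K(1-s)$ and mean at least $c(1-s)$, for constants $K,c>0$. The error exponent is then obtained from the minimum of two Lyapunov functions.

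## I. Introduction

Noiseless feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged [1], but it allows very simple codes. In the schemes of Horstein [2] and of Burnashev and Zigangirov [3] for the binary symmetric channel, the encoder reports where the message lies relative to the receiver's posterior median. The posterior matching scheme of Shayevitz and Feder [4] carries this principle over to general memoryless channels. Li and El Gamal [5] designed a fixed-length variant with a random cyclic shift and a greedy choice of input symbol. They proved that it achieves capacity once redundant input symbols are removed, and they bounded its error exponent at all rates below capacity.

Related schemes have their own analyses. Naghshvar, Javidi and Wigger [6] gave a drift analysis of variable-length posterior matching for channels with positive transition probabilities. Shayevitz and Feder [7] used the random shift of [5] to give a simpler proof that a horizon-free scheme achieves capacity, but their theorem gives no error exponent. A recent preprint of Zong [8] characterizes the best exponent over all fixed-length feedback codes. None of these results bounds the error probability of the scheme in [5], and we know of no proof of its main theorem other than the original.

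That proof divides the transmission into three phases, according to the pseudo posterior probability $s$ of the transmitted message. For small $s$, it bounds a moment generating function from both sides, with a special argument for zero transition probabilities. For $s$ near one, it identifies the encoder's choice of symbol through a Taylor expansion. For intermediate $s$, it uses uniform continuity of the derivatives of conditional moment generating functions. Finally, it splices two exponent functions together and verifies that the result is monotone.

In this paper we prove the same theorem with three simplifications.

1. We never identify the greedy symbol. Comparing its gain with a weighted average of the gains bounds both the mean and the range of the increment.
2. A doubling inequality makes the bound on the mean uniform in $s$. Together with the first point, this replaces the three phase estimates.
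3. We take the minimum of two Lyapunov functions, so there is no splice to verify.

Several ingredients are taken from [5]: the reduction to a scalar Markov chain, the comparison with a uniformly chosen point of the message interval, the exclusion of periods by non-redundancy, the scaling $\gamma/(1-s)$ (used there near $s=1$), and the function $g$ in Section III-A. The passage from a drift bound to an exponential moment is standard (see, e.g., [9]), as is taking the minimum of two supermartingales. No result of [5] is assumed.

Section II recalls the scheme. Section III states the theorem and derives it from two lemmas, which are proved in the appendices.

**Remark 1:** Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $D(\cdot\|\cdot)$ is relative entropy. Terms of probability zero are omitted from expectations. The only fact needed from information theory is Pinsker's inequality, which states that $D(P\|Q)\ge\frac12\|P-Q\|^2$ for any two probability mass functions (pmfs) on a finite set [10, Lemma 11.6.1].

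## II. The Feedback Coding Scheme

Consider a DMC $p(y|x)$ with finite alphabets and causal noiseless feedback, and write $P_x=p(\cdot|x)$. Fix an input pmf $p(x)$, and let $q=\sum_x p(x)P_x$ be the output pmf. We discard the symbols with $p(x)=0$ or $q(y)=0$. Cut the circle $\mathbb R/\mathbb Z$ into consecutive arcs $\mathcal I_x$ of lengths $p(x)$, and let $x(w)$ be the symbol whose arc contains $w$.

The scheme of [5] keeps a *pseudo posterior probability* $s_i(m)$ for each of $N$ messages, starting from $s_0(m)=1/N$. The encoder and the decoder share independent shifts $U_1,\dots,U_n$, each uniform on the circle. At time $i$, message $m$ occupies the arc

$$
A_i(m)=U_i+\sum_{m'<m}s_{i-1}(m')+[0,s_{i-1}(m)] \pmod 1 .
$$

After $Y_i$ is received, both sides compute

$$
s_i(m)=\int_{A_i(m)}\frac{p(Y_i|x(w))}{q(Y_i)}\,dw. \tag{1}
$$

These numbers again sum to one. To send $m$, the encoder uses the *maximal information gain* rule: among the symbols whose arcs meet $A_i(m)$, it transmits one that maximizes the expected value of $\ln s_i(m)$. Ties are broken by any fixed measurable function of the arc. At time $n$, the decoder outputs a message with the largest $s_n(m)$.

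Let $S_i=s_i(m)$ for the transmitted message $m$. Given the past, with $S_{i-1}=s>0$, the message arc is $[U,U+s]$ with $U$ uniform on the circle. Define the pmfs

$$
\lambda_{s,u}(x)=\frac{|[u,u+s]\cap\mathcal I_x|}{s},\qquad Q_{s,u}=\sum_x\lambda_{s,u}(x)P_x,
$$

where $|\cdot|$ denotes length. By (1), the increment of $\ln S_i$ is

$$
Z=\ln\frac{S_i}{s}=\ln\frac{Q_{s,U}(Y_i)}{q(Y_i)}. \tag{2}
$$

Thus $\{S_i\}$ is a Markov chain whose law does not depend on $m$. The state $1$ is absorbing, and Lemma 1 below shows that the chain never reaches $0$. We write $\mathbb E_s$ for expectation given $S_{i-1}=s$.

## III. Analysis of the Probability of Error

A message with $s_n(m)>1/2$ is the decoder's unique choice. Hence, whichever message is sent, the error probability satisfies

$$
P_e^{(n)}\le\mathbb P\{S_n\le 1/2\}. \tag{3}
$$

At rate $R\ge0$ we take $N=\lceil e^{nR}\rceil$ and set $E(R)=\limsup_{n\to\infty}-n^{-1}\ln P_e^{(n)}$. Following [5], define the ideal and actual moment generating functions

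$$
\phi(\rho)=\sum_{x,y}p(x)p(y|x)\left(\frac{p(y|x)}{q(y)}\right)^{-\rho},\qquad
\psi_s(\rho)=\mathbb E_s\big[e^{-\rho Z}\big],
$$

and the constant

$$
\Psi=\inf_\tau\sup_{s\in(0,1)}\psi_s(\tau(s)),
$$

where $\tau$ ranges over the nondecreasing functions from $(0,1)$ to $[0,\infty)$.

**Definition 1.** A DMC has *no redundant input symbols* if the pmfs $P_x$ are pairwise distinct.

**Theorem 1** (Li and El Gamal [5]). *Consider a finite-alphabet DMC with no redundant input symbols, and an input pmf with $I(X;Y)>0$. Then $\Psi<1$, and for $0\le R<I(X;Y)$ the maximal information gain scheme satisfies*

$$
E(R)\ge\sup_{\rho>0}\big\{-\rho R-\ln\max(\phi(\rho),\Psi)\big\}>0. \tag{4}
$$

*With a capacity-achieving input pmf, the scheme achieves the capacity.*

**Remark 2:** The condition $I(X;Y)>0$ is implicit in [5]. It excludes only input pmfs concentrated on one symbol, for which $S_i$ is constant and $\Psi=1$.

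### A. Proof of Theorem 1

The first lemma describes one transmission with a given shift. Let $\alpha=\min_x p(x)$, and let $\beta$ be the smallest nonzero transition probability.

**Lemma 1** (gain for a given shift). *For every $s\in(0,1)$ and every $u$, conditioned on $S_{i-1}=s$ and $U=u$,*

$$
|Z|\le\frac{1-s}{\alpha\beta}\quad\text{almost surely},\qquad
\mathbb E_s[Z\mid U=u]\ge\frac{\alpha}{1-s}\,D(Q_{s,u}\|q).
$$

The second lemma averages over the shift. It is the only place where non-redundancy is used.

**Lemma 2** (average separation). *Under the assumptions of Theorem 1, there is a $\kappa>0$ such that for every $s\in(0,1)$,*

$$
\mathbb E\|Q_{s,U}-q\|\ge\kappa(1-s).
$$

Appendices A and B prove these lemmas. We deduce the three assertions of the theorem in turn.

*1) The bound $\Psi<1$.* Lemma 1, followed by the inequalities of Pinsker and Jensen, gives

$$
\mathbb E_s[Z]\ge\frac{\alpha}{2(1-s)}\big(\mathbb E\|Q_{s,U}-q\|\big)^2 .
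$$

Put $K=1/(\alpha\beta)$ and $c=\alpha\kappa^2/2$. By the two lemmas, for all $s\in(0,1)$,

$$
|Z|\le K(1-s),\qquad \mathbb E_s[Z]\ge c(1-s). \tag{5}
$$

In particular $c\le K$. Let $\gamma=c/(2K^2)$, so that $|\gamma Z/(1-s)|\le\gamma K\le 1/2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$
\psi_s\Big(\frac{\gamma}{1-s}\Big)\le1-\gamma c+\gamma^2K^2=1-\frac{c^2}{4K^2}.
$$

The function $\gamma/(1-s)$ is increasing, so $\Psi\le1-c^2/(4K^2)<1$.

*2) The error exponent.* Fix $\rho>0$. If $u$ is interior to $\mathcal I_x$, then $[u,u+s]\subset\mathcal I_x$ for all small $s$. In that case the encoder sends $x$, and $Q_{s,u}=P_x$. Since $|Z|\le K$, bounded convergence gives $\psi_s(\rho)\to\phi(\rho)$ as $s\to0$.

Now fix $\theta>\max(\phi(\rho),\Psi)$. By this limit and the definition of $\Psi$, there are $\xi\in(0,1/2)$ and a nondecreasing $\tau\ge0$ such that

$$
\psi_s(\rho)\le\theta\quad(0<s<\xi),\qquad \psi_s(\tau(s))\le\theta\quad(0<s<1).
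$$

Define

$$
g(s)=\exp\Big(-\int_{1/2}^{s}\frac{\tau(r)}{r}\,dr\Big)\quad(0<s<1),\qquad g(1)=0.
$$

This function is nonincreasing, and $g(1/2)=1$. Monotonicity of $\tau$ gives $\int_s^{s'}\tau(r)\,dr/r\ge\tau(s)\ln(s'/s)$ for $s,s'\in(0,1)$ in either order. Hence $g(s')\le g(s)(s'/s)^{-\tau(s)}$, and this is also true for $s'=1$. Taking $s'=S_i$ yields

$$
\mathbb E_s[g(S_i)]\le\theta g(s). \tag{6}
$$

Inequality (6) also holds at the absorbing state $s=1$, where both sides vanish.

Our Lyapunov function is

$$
h(s)=\min\{g(s),\ g(\xi)s^{-\rho}\}.
$$

We claim that $\mathbb E_s[h(S_i)]\le\theta h(s)$ for every $s\in(0,1]$. If $h(s)=g(s)$, this follows from (6) and $h\le g$. Otherwise $g(s)>g(\xi)s^{-\rho}\ge g(\xi)$, which forces $s<\xi$. Then

$$
\mathbb E_s[h(S_i)]\le g(\xi)\,\mathbb E_s[S_i^{-\rho}]=h(s)\,\psi_s(\rho)\le\theta h(s),
$$

as claimed. Since $h\ge1$ on $(0,1/2]$, (3) and Markov's inequality give

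$$
P_e^{(n)}\le\mathbb E[h(S_n)]\le\theta^n h(1/N)\le g(\xi)\,N^\rho\,\theta^n. \tag{7}
$$

The constant $g(\xi)$ depends on neither $n$ nor $N$. Therefore

$$
\liminf_{n\to\infty}-n^{-1}\ln P_e^{(n)}\ge-\rho R-\ln\theta .
$$

Letting $\theta$ decrease to $\max(\phi(\rho),\Psi)$ and taking the supremum over $\rho$ proves the first inequality in (4), even with the lower limit in place of the upper limit.

*3) Capacity.* We have $\phi(0)=1>\Psi$ and $\phi'(0)=-I(X;Y)$. As $\rho\downarrow0$, the expression in braces in (4) therefore equals $\rho(I(X;Y)-R)+o(\rho)$. This is positive for small $\rho$ when $R<I(X;Y)$, so $P_e^{(n)}\to0$ exponentially at every such rate. Choosing $p(x)$ to maximize $I(X;Y)$ finishes the proof. ∎

**Example** (Binary Symmetric Channel): Take crossover probability $\delta\in(0,1/2)$ and uniform inputs. For $s\le1/2$, the variable $\lambda_{s,U}(0)$ lies in $\{0,1\}$ with probability $1-2s$, and is otherwise uniform on $[0,1]$. Hence

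$$
\mathbb E\|Q_{s,U}-q\|=2(1-2\delta)\,\mathbb E\big|\lambda_{s,U}(0)-\tfrac12\big|=(1-2\delta)(1-s).
$$

The symmetry in (10) below extends this to $s>1/2$. Thus Lemma 2 holds with equality for $\kappa=1-2\delta$.

## IV. Conclusion

Once the increments are divided by $1-s$, they are bounded and have uniformly positive mean on all of $(0,1)$. This is why the three phase estimates of [5] can be replaced by (5). The constants in (5) are crude, but they serve only to show that $\Psi<1$ and to justify one limit. The exponent in (4) involves the exact value of $\Psi$ and is identical to that of [5].

## Appendix A. Proof of Lemma 1 (Gain for a Given Shift)

Write $\lambda=\lambda_{s,u}$, $Q=Q_{s,u}$ and $\epsilon=(1-s)/\alpha$. Splitting the circle into the message arc and its complement gives $p=s\lambda+(1-s)\mu$ for some pmf $\mu$. Hence

$$
|\lambda(x)-p(x)|=(1-s)\,|\lambda(x)-\mu(x)|\le1-s\le\epsilon\,p(x). \tag{8}
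$$

By (2), the expected gain from sending $x$ is

$$
G(x)=\sum_y p(y|x)\ln\frac{Q(y)}{q(y)},
$$

which is finite when $\lambda(x)>0$. Every such symbol is available to the encoder. Thus $G^*=\mathbb E_s[Z\mid U=u]$ satisfies $G^*\ge G(x)$ whenever $\lambda(x)>0$. Averaging $G$ under $\lambda$ and under $p$ gives

$$
\sum_x\lambda(x)G(x)=D(Q\|q),\qquad \sum_x p(x)G(x)=-D(q\|Q)\le0. \tag{9}
$$

The first identity shows that $G^*\ge D(Q\|q)\ge0$.

The asserted bound on the mean is $D(Q\|q)\le\epsilon G^*$, which is now clear if $\epsilon\ge1$. If $\epsilon<1$, then (8) gives $\lambda(x)\ge(1-\epsilon)p(x)>0$ for all $x$, so every symbol is available. The weights $\lambda(x)-(1-\epsilon)p(x)$ are nonnegative and sum to $\epsilon$. By (9),

$$
D(Q\|q)\le\sum_x\big(\lambda(x)-(1-\epsilon)p(x)\big)G(x)\le\epsilon G^*.
$$

For the range, (8) gives $Q\le(1+\epsilon)q$, so $Z\le\epsilon$. Given $U=u$, the nonnegative variable $\epsilon-Z$ has mean $\epsilon-G^*\le\epsilon$. The input symbol is then fixed, so each possible value of this variable has probability at least $\beta$. Therefore $0\le\epsilon-Z\le\epsilon/\beta$, which implies $|Z|\le\epsilon/\beta$. ∎

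## Appendix B. Proof of Lemma 2 (Average Separation)

The vector-valued function $F(t)=\int_0^t(P_{x(w)}-q)\,dw$ is continuous and has period one. For $s\in(0,1)$, let

$$
d(s)=\int_0^1\|F(u+s)-F(u)\|\,du=s\,\mathbb E\|Q_{s,U}-q\|.
$$

The function $d$ is continuous. Periodicity and the triangle inequality give

$$
d(1-s)=d(s),\qquad\text{and}\qquad d(2s)\le2d(s)\ \text{ for } s<1/2. \tag{10}
$$

Moreover, $d(s)>0$. Otherwise $F(u+s)=F(u)$ for all $u$, and differentiation gives $P_{x(u+s)}=P_{x(u)}$ for almost every $u$. As the $P_x$ are distinct, rotation by $s$ would then preserve each arc $\mathcal I_x$ up to a null set. But $I(X;Y)>0$ implies that these arcs have lengths strictly between zero and one, and no nontrivial rotation preserves such an arc.

Let $\kappa>0$ be the minimum of $d(s)/s$ over $[1/4,1/2]$. Repeated doubling moves any $s\in(0,1/4)$ into this interval, and by (10) it does not increase $d(s)/s$. Thus $d(s)\ge\kappa s$ on $(0,1/2]$. By the symmetry in (10),

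$$
d(s)\ge\kappa\min(s,1-s)\ge\kappa s(1-s)\qquad(0<s<1).
$$

Dividing by $s$ proves the lemma. ∎

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[2] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[3] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, no. 3, 1974.

[4] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011. arXiv:0909.4828.

[5] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015. arXiv:1311.0100.

[6] M. Naghshvar, T. Javidi, and M. Wigger, "Extrinsic Jensen–Shannon divergence: Applications to variable-length coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015. arXiv:1307.0067.

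[7] O. Shayevitz and M. Feder, "A simple proof for the optimality of randomized posterior matching," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016. arXiv:1507.08929.

[8] Y. Zong, "Fixed-length feedback reliability of finite discrete memoryless channels," preprint, 2026. arXiv:2612.28071.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
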